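# The Computational Price of Consistency in Max-Min Diversification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diversification system should not change its answer when the results it chose become better and the results it rejected become worse. This is the consistency axiom of Gollapudi and Sharma. On metrics, a greedy algorithm approximates max-min dispersion within a factor of 2, but it violates the axiom. We show that this defect cannot be repaired efficiently.

Consider any deterministic rule that selects k of n documents and is consistent on all distance functions, as the original framework requires. Suppose that on ultrametric inputs with 0/1 relevance it returns only relevant documents, whose minimum distance is within a factor α of the best possible. We prove that computing the rule is NP-hard, even for α = 2^{poly(n)}. For constant α it takes time n^{Ω(k)} under Gap-ETH, which matches exhaustive search. The hard inputs need not be metrics. If the rule is exactly optimal on ultrametrics, as the greedy algorithm is, both bounds hold with the inputs and the axiom restricted to metrics.

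In contrast, either half of the axiom allows a polynomial-time constant-factor approximation on metrics with 0/1 relevance. Metric max-sum diversification has a fully consistent polynomial-time 4-approximation.

**Keywords:** Diversification, Axiomatic framework, Facility dispersion, Hardness of approximation

## 1. INTRODUCTION

A search engine that answers an ambiguous query has to choose results that are both relevant and unlike one another. Gollapudi and Sharma [7] proposed eight axioms for this choice and argued that no objective meets them all. They then studied objectives that meet some of the axioms, and optimized two of them with approximation algorithms for facility dispersion.

This leaves a gap between what is analysed and what is run. The axioms describe the exact maximizer of an objective, while the user sees the output of an approximation algorithm. One would like to close the gap by giving up some approximation quality in exchange for an algorithm that itself obeys the axioms.

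We ask whether this can be done for the single axiom of *consistency*, which the max-min objective of [7] violates. Without a limit on running time there is an easy repair, which is to maximize the minimum lexicographically. Without the axiom there is an easy algorithm, which is to pick the farthest document repeatedly. We show that the merits of the two cannot be combined.

### 1.1 Contributions of this study

Our main result concerns deterministic rules that are consistent on all distance functions. We assume that the rule has some approximation guarantee on ultrametrics with 0/1 relevance. These are the distances of a balanced taxonomy, and on them the greedy algorithm is optimal. We assume nothing about quality on other inputs. We prove that one call to such a rule solves CLIQUE (Section 2). Thus the axiom raises the polynomial-time approximation threshold from 2 to beyond 2^{n^c}, for every constant c, unless P = NP. The rule need not maximize an objective, treat documents symmetrically, or satisfy any other axiom.

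Section 3 shows that the hardness disappears if we allow exhaustive search, keep only half of the axiom, or turn to the max-sum objective. It also shows that the additive max-min objective of [7] has no consistent approximation at all. Section 4 transfers the lower bound to metric inputs, for rules that are optimal or very nearly optimal on ultrametrics.

### 1.2 Related Work

Ravi, Rosenkrantz and Tayi [14] showed that the approximation threshold of metric max-min dispersion is 2, and that no ratio is achievable for general distances unless P = NP. The latter result does not apply here, since we ask for no guarantee on general distances. Later work gives hardness results for particular objectives [2, 4, 6] and tractability results for ultrametrics [1]. Mironov and Prokhorenkova [11] ask whether three other axioms force a diversity *measure* to be NP-hard to evaluate. To our knowledge, no earlier result shows that an axiom changes the approximability of a diversification problem.

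Consistency comes from Kleinberg's work on clustering [9]. It is a form of Maskin monotonicity [10] and is closely related to non-bossiness [12, 15]. Our Lemma 1 is the standard first step in arguments about such conditions. The closest results in spirit separate efficient truthful mechanisms from efficient algorithms [5, 13]. We do not use their techniques.

## 2. AXIOMATIC FRAMEWORK

Let U be a set of n documents and let k ≥ 2. An *instance* consists of relevance values w(u) ≥ 0 and symmetric distances d(u,v) > 0 for u ≠ v. As in [7], d need not be a metric. A *rule* A maps each instance to a k-subset of U. We write δ(S) for the least distance between two documents of S. A distance is an *ultrametric* if d(u,z) ≤ max{d(u,v), d(v,z)} for all u, v, z.

### 2.1 The two requirements

An *S-improvement* of an instance weakly raises the relevance of the documents in S and the distances of the pairs inside S. It weakly lowers all other relevance values and distances.

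1. **Consistency.** If A returns S on an instance, then A returns S on every S-improvement of it.

2. **Ratio α on ultrametrics.** Let w be the indicator of a set R with |R| ≥ k, and let d be an ultrametric with values at most 1. Then the output S is contained in R, and α·δ(S) ≥ δ(T) for every k-set T ⊆ R.

The first requirement is Axiom 2 of [7], read as a statement about the output. For an objective with unique maximizers it coincides with the formal statement there. Remark 2 discusses ties. The second requirement asks the rule to discard irrelevant documents and to diversify the others on inputs where this is easy.

### 2.2 The lower bound

Let k ≥ 7, fix β > α ≥ 1, and put L = 8k. For an integer ℓ with 0 ≤ ℓ ≤ L, we say that a pair has *level* ℓ if its distance is β^{ℓ−L}.

Given a graph G, let V = V(G) × {1,…,k+1}. Call (u,i) and (v,j) *adjacent* if uv is an edge of G. In particular, two copies of one vertex are not adjacent. The instance I(G,k) has documents U = V ∪ Ω, where Ω consists of four further documents. Every document has relevance 1, and the levels are

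- L for pairs that meet Ω,
- L−2 for adjacent pairs in V,
- 0 for all other pairs.

The following theorem says that consistency extends the guarantee from ultrametrics to these instances (the proof is in the appendix).

**Theorem 1.** *Let A be consistent with ratio α on ultrametrics. Suppose that G has a clique C₀ such that every vertex of G has at least k neighbours in C₀. Then the output of A on I(G,k) contains no pair of level 0. Hence it yields a clique of G with at least k−4 vertices.*

We use the following result of Chalermsook et al. [3]. Under the Gap Exponential Time Hypothesis (Gap-ETH), there are constants ε, ρ > 0 such that, for all fixed integers q ≥ r ≥ ρ, no O(N^{εr})-time algorithm distinguishes N-vertex graphs with a q-clique from those with no r-clique.

**Theorem 2.**

*(a) Fix a constant c. If a polynomial-time algorithm computes, for all n and k, a consistent rule with ratio 2^{n^c} on ultrametrics, then P = NP.*

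*(b) Under Gap-ETH there is γ > 0 such that, for every sufficiently large fixed k and every constant α, no consistent rule with ratio α on ultrametrics can be computed in time O(n^{γk}).*

*Proof.* (a) We decide whether a graph H has a clique of size κ ≥ 2. Let G consist of κ+5 copies of H, with all edges between different copies, and put k = κ(κ+4). Take β to be the least power of two above 2^{n^c}, so that I(G,k) has polynomial size.

Suppose that H has a κ-clique. Its copies form a clique C₀ in which every vertex of G has at least (κ+4)κ = k neighbours. By Theorem 1 the rule yields a clique of size at least k−4 > (κ+5)(κ−1). Some copy of H contains κ of its vertices. So H has a κ-clique if and only if the output exhibits one.

(b) Let G consist of two copies of an N-vertex graph H, with all edges between the copies. If H has a k-clique, then Theorem 1 applies, and the output exhibits a clique of H of size r = ⌈(k−4)/2⌉. For fixed k we have n = O(N), and r ≥ k/4 once k ≥ 8. The result of [3] with q = k gives the claim for γ = ε/4. □

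## 3. OBJECTIVES AND ALGORITHMS

We now apply the lower bound to specific objectives and mark its limits. All ties are broken by a fixed order.

### 3.1 Max-min diversification

Write w_min(S) for the least relevance in S. Consider the objectives

min{w_min(S), δ(S)} and w_min(S)·δ(S).

An α-approximation for either one has ratio α on ultrametrics, so Theorem 2 applies to both. It also applies to plain max-min dispersion over a variable set of candidates, provided that deleting an unselected candidate counts as an improvement. To see this, run the dispersion algorithm on the relevant documents. The appendix only uses instances with 0/1 relevance and at least k relevant documents.

The two requirements are compatible, and the exponent in Theorem 2(b) is tight up to a constant factor.

**Claim 1.** *There is a consistent rule that maximizes min{w_min, δ} exactly and can be computed by enumerating the k-sets.*

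*Proof.* For each k-set, sort its relevance values and distances into one increasing list. Return the set whose list is lexicographically largest. Entries from documents and pairs shared by S and T do not affect the comparison of S with T. An S-improvement weakly raises the other entries of S and weakly lowers those of T, so S still wins. □

The objective of [7, Section 3.2] is the sum w_min + λδ. For this objective no amount of time helps.

**Claim 2.** *Let n > k ≥ 3 and λ > 0. No consistent rule approximates w_min + λδ within a finite factor, even on ultrametrics.*

*Proof.* Suppose that the factor is α ≥ 1, and let M > 2α. Partition U into a group {a,a′} and k−1 other nonempty groups. Let λd be 1 within groups and M between groups. Give a and a′ relevance M², and all other documents relevance 1.

A set with one document from each group has value M+1, and every other k-set has value 2. So the output S is of the first kind. Raise the relevance of k−2 documents of S∖{a,a′} to M². The output remains S, with value M+1. But those k−2 documents together with a and a′ have value M²+1 > α(M+1). □

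### 3.2 Half of the axiom

An S-improvement is a *promotion* if it only raises values, and a *demotion* if it only lowers them. In this subsection all instances have 0/1 relevance and at least k relevant documents, and approximation refers to δ among the relevant documents.

**Claim 3.** *On metrics there are polynomial-time approximations with factor 2 and factor 9 whose outputs, on all distance functions, are invariant under demotions and under promotions respectively.*

*Proof.* For demotions, use the greedy algorithm [8, 14]. Start with the first relevant document, and repeatedly add the relevant document farthest from those already chosen. A demotion changes no step. Every relevant document is within δ(S) of one of the first k−1 choices. By the pigeonhole principle the optimum is at most 2δ(S) on metrics, and at most δ(S) on ultrametrics.

For promotions, use the standard bottom-up construction of nested nets. Start with all relevant documents, at a scale 2^i no larger than the least distance. In round i, scan the survivors in order, and delete a document if an earlier survivor is at distance less than 2^i from it. Then increase i. Stop as soon as k documents remain.

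Every deletion is caused by a pair that is not inside the output S, and raising distances creates no new deletion. So a promotion changes no deletion. If the last deletion occurs in round i, then δ(S) ≥ 2^{i−1}, and on a metric every relevant document is within 2^{i+1} of S. Map each document of an optimal set to a nearest document of S. Either two images coincide, or two images form the closest pair of S. Hence the optimum is at most δ(S) + 2^{i+2} ≤ 9δ(S). □

**Remark 1.** By Theorem 2(a), no polynomial-time algorithm with a constant factor on metrics has both invariances, unless P = NP.

**Remark 2.** It matters that consistency constrains the set actually returned. Let f(S) = 1 if S is relevant and every other relevant document is within δ(S) of S, and let f(S) = 0 otherwise. Maximizers of f remain maximizers under improvements, and the greedy algorithm finds one. The mapping argument above shows that they are optimal on ultrametrics. So the lower bound fails if the algorithm may move freely among tied maximizers.

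### 3.3 Max-sum diversification

The max-sum objective of [7] is f(S) = Σ D(u,v), summed over the unordered pairs in S. Here D(u,v) = w(u) + w(v) + 2λd(u,v) for u ≠ v, and D(u,u) = 0. If d is a metric, then so is D. A variant of the mono-objective rule of [7] gives a consistent approximation.

**Claim 4.** *There is a consistent polynomial-time rule that approximates f within a factor of 4 on metrics, for arbitrary relevance values.*

*Proof.* Let F consist of the first a = ⌊k/2⌋ documents. Put σ(u) = Σ_{z∈F} D(u,z), and extend σ additively to sets. Let B consist of the k−a documents outside F with the largest σ. Return F ∪ B.

Under an improvement of F ∪ B, the scores outside F all receive one common shift, from the relevance of F. Apart from this shift, the scores in B rise and the others fall. So the rule is consistent.

Let O be optimal. The triangle inequality gives a·D(u,v) ≤ σ(u) + σ(v). Since k ≤ 2|B|,

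a·f(O) ≤ (k−1)σ(O) ≤ (k−1)(σ(F) + 2σ(B)) ≤ 2(k−1)·f(F ∪ B).

Finally, k−1 ≤ 2a. □

## 4. THE DISTANCE FUNCTION

Theorem 2 imposes consistency on all distance functions, and its hard instances may violate the triangle inequality. Gollapudi and Sharma ask whether their own impossibility result survives a restriction to metrics. Ours does, provided that the rule handles ultrametrics almost as well as the greedy algorithm.

**Theorem 3.** *Both lower bounds of Theorem 2 hold for rules that are defined only on metric instances, are consistent among those instances, and have ratio 1 + 1/(17k) on ultrametrics.*

*Proof.* Take β = 1 + 1/(16k), so that β^L ≤ e^{1/2} < 2. Every instance in the proofs of Theorems 1 and 2, including those built in Lemma 1, has all its distances in [β^{−L}, 1] ⊆ [1/2, 1]. All of these instances are therefore metrics. □

**Remark 3.** Theorem 3 covers every rule that is consistent on metrics, has a finite ratio on ultrametrics, and depends on the distances only through their order. Replacing d by d^M preserves both the ultrametric property and the output. Letting M grow shows that the ratio of such a rule is 1.

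## 5. CONCLUSIONS

The impossibility result of [7] says that a designer must give up some axioms. Our results say that a designer of an efficient deterministic max-min system, in the framework of [7], must give up consistency in particular, even after giving up all the other axioms. For max-sum diversification the axiom costs at most a constant factor.

Three questions remain open.

- Does the lower bound hold for every constant α when the axiom is imposed only on metrics?
- Does it hold for rules that ignore relevance entirely and work on a fixed set of documents? Our proof uses relevance to remove documents.
- Can an efficient consistent rule for max-sum diversification achieve a factor of 2?

## 7. APPENDIX

We prove Theorem 1. Fix A, k, β and L as in Section 2.2.

The idea is that an output with a very close pair can be made to exchange one document, at the cost of accepting pairs that are slightly less close. A sequence of such exchanges leads from the output to a clique. We then build one instance that forces the whole sequence. The rule may favour particular documents, so we cannot dictate which document leaves. At each step we nominate a pair and let the rule choose between its members.

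### 7.1 Comparing Instances

Call documents and pairs of documents *items*. An instance assigns a value to every item. An item *lies in* S if it is a member or a subset of S.

**Lemma 1.** *Let S = A(I) and T = A(I′). Suppose that I ≤ I′ on the items lying in S but not in T, and that I′ ≤ I on the items lying in T but not in S. Then S = T.*

*Proof.* Define a third instance. An item lying in both sets gets the larger of its two values, and an item lying in neither gets the smaller. An item lying only in S gets its value in I, and an item lying only in T gets its value in I′. This instance is an S-improvement of I and a T-improvement of I′. □

A *table* on a set R ⊆ U with |R| ≥ k assigns a level to each pair in R. It stands for the instance in which w is the indicator of R and all pairs meeting U∖R have level 0. We write A(R,x) for the output on a table x.

**Lemma 2.**

*(a) A(R,x) ⊆ R.*

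*(b) If A(R,x) ⊆ R′ ⊆ R, then the restriction of x to R′ has the same output.*

*(c) If x is an ultrametric on R, then A(R,x) maximizes the lowest level among the k-subsets of R.*

*Proof.* (a) Let S = A(R,x), and choose a k-set T with S ∩ R ⊆ T ⊆ R. The all-zero table on T stands for an ultrametric instance, so its output is T. Every item lying in S but not in T involves a document outside R, and has the same value in both instances. The documents of T are relevant in both instances, and the pairs of T have the lowest possible level in the second. Lemma 1 gives S = T.

(b) The restriction is an improvement of the output.

(c) Give the pairs meeting U∖R level L instead of 0. This is an ultrametric on U. Its output is contained in R, and it has the best lowest level because β > α. Lowering those pairs to level 0 is an improvement of this output. □

A table on a set W of k+1 documents *drops* the one document of W that is not in its output. Lemma 1 gives the following comparison for two tables x and x′ on W.

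> (∗) Suppose that x′ drops v, and let u ≠ v. If x(v,z) ≤ x′(v,z) and x(u,z) ≥ x′(u,z) for all z ∈ W∖{u,v}, then x does not drop u.

### 7.2 Forcing One Exchange

In this subsection |W| = k+1 and all tables are on W. A document is *remote* in a table if all its pairs have level L.

**Lemma 3.** *Let u, a, b be distinct. If x(u,a) = x(u,b) = L and every pair containing u has level above x(a,b), then x does not drop u.*

*Proof.* Put ℓ = x(a,b), so that ℓ < L. Let x′ give level ℓ to {a,b}, level L to the pairs with exactly one member in {a,b}, and level ℓ+1 to all other pairs. This is an ultrametric. By Lemma 2(c) it drops some v ∈ {a,b}. The hypotheses of (∗) hold for u and v. □

**Lemma 4.** *Let x have at least two remote documents, and let ℓ be its lowest level. Then the dropped document belongs to a pair of level at most ℓ+1.*

*Proof.* Let every pair containing u have level at least ℓ+2, and let {a,b} have level ℓ. Then u ∉ {a,b}, and neither a nor b is remote. If u is remote, then Lemma 3 shows that it is not dropped. Otherwise choose remote documents r and r′. They differ from u, a and b. Define x′ by

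x′(a,b) = ℓ, x′(r,r′) = ℓ+1, x′(u,z) = ℓ+2 for z ∉ {u,r,r′},

with all other pairs at level L.

By Lemma 3 applied to the pair {r,r′}, the table x′ does not drop u. By Lemma 3 applied to {a,b}, it drops no document outside {u,a,b}. So x′ drops some v ∈ {a,b}.

Now let z ∉ {u,v}. We have x(v,z) ≤ x′(v,z), since the right side is L unless {v,z} = {a,b}. We have x(u,z) ≥ x′(u,z), since r and r′ are remote in x. By (∗), x does not drop u. □

For a pair p ⊆ W, consider the table with p at level 0 and all other pairs at level L. It is an ultrametric, so it drops a member of p. We call this member the *loser of p in W*.

**Lemma 5.** *Let p and q be disjoint pairs in W, and let s be the loser of p in W. Suppose that x has at least two remote documents outside p ∪ q, and that x(p) < x(q). Suppose also that the two pairs joining s to q have level ℓ, and that all other pairs have level at least ℓ+2. Then x drops s.*

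*Proof.* Write q = {y,y′}. By Lemma 4, x drops s, y or y′. By symmetry it is enough to exclude y′.

Put h = x(p). Let x₀ give level h to p, level h+1 to q, and level L to all other pairs. This is an ultrametric, so it drops a member of p. Applying (∗) with the table that defines the loser shows that x₀ drops s.

Obtain x₁ from x by raising to level L the pair {s,y′} and all pairs {y,z} with z ∉ {s,y,y′}. The only pair of x₁ below level ℓ+2 is {s,y}, so x₁ drops s or y by Lemma 4. For z ∉ {s,y} we have x₁(s,z) ≤ x₀(s,z), using x₁(p) = h. We also have x₁(y,z) ≥ x₀(y,z), using x₁(q) ≥ h+1. By (∗), x₁ does not drop y. Hence x₁ drops s.

Finally, x and x₁ agree on {s,z} and on {y′,z} for every z ∉ {s,y′}. By (∗), x does not drop y′. □

### 7.3 Proof of Theorem 1

Let g be the table of I(G,k), let S = A(U,g), and write Ω = {r,r′,o,o′}. Suppose for a contradiction that S contains a pair e of level 0.

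If some u ∈ Ω were missing from S, then by Lemma 2(b) the restriction of g to S ∪ {u} would drop u, contrary to Lemma 3. Hence Ω ⊆ S and |S ∩ V| = k−4. Choose an index i ≤ k+1 that no document of S uses, and put C = C₀ × {i}. Then C is a clique disjoint from S, and every document of V has at least k neighbours in C.

**The sequence of exchanges.** Put Y₀ = S. Step j admits a document t_j ∈ C that has not been used before, and then expels a document s_j ∈ Y_{j−1} ∩ V:

W_j = Y_{j−1} ∪ {t_j}, Y_j = W_j ∖ {s_j}.

Each step also names a set q_j ⊆ Y_j. For j ≥ 2 we nominate a pair p_j ⊆ Y_{j−1} ∩ V, and s_j is its loser in W_j. For these steps q_j is a pair disjoint from p_j.

*Step 1.* Admit any t₁ ∈ C. Let x* be the table on W₁ with e at level 0, the two pairs joining t₁ to e at level 4, the pairs meeting Ω at level L, and all other pairs at level L−2. By Lemma 4 it drops a member of e. Let s₁ be this member, and put q₁ = {t₁}.

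*Phase A (steps 2 to k−5).* Admit any unused document of C. Nominate any two remaining documents of S ∩ V, and put q_j = {t₁,t₂}. We call the pair {t₁,t₂} *marked*.

After this phase exactly one document s* of S ∩ V remains. From now on we admit only neighbours of s* in C.

*Phase B.* Repeat the following while the current set contains both s* and a document c ∈ C that is not adjacent to s*. Nominate {s*,c}.

- If c is the loser, put q_j = {o,o′}.
- If s* is the loser, let q_j consist of two documents of (W_j ∩ C)∖{c}, and mark this pair. This is possible because |W_j ∩ C| = k−4 ≥ 3. The phase then ends.

*Phase C.* Take the at most two marked pairs in turn. If the pair is still inside the current set, nominate it and put q_j = {o,o′}.

An unused document is always available. In Step 1 and Phase A this holds because |C| ≥ k. Later, each used neighbour of s* in C is either in the current set or was expelled in Phase C. So at most k−3 of these neighbours are used before any step.

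Phase B has at most k−5 steps, so the total number of steps m is at most 2k−8. Put T = Y_m. Then Ω ⊆ T, the set T ∩ V is a clique, and T contains no marked pair. Also T ≠ S, because s₁ ∉ T.

**One table for the whole sequence.** Let R = S ∪ {t₁,…,t_m}, so that R∖T = {s₁,…,s_m}. We define a table x on R. The default levels are L for pairs meeting Ω, L−1 for marked pairs, and L−2 for all other pairs. We then give e level 0, and for each j we make two further changes:

- the pairs joining s_j to q_j get level 4j;
- the pairs {s_j,t_i} with i > j get level 4j−2.

We say that these pairs have *index* j. In each of them, the partner of s_j is expelled after step j or never. Hence no pair has two indices. The two kinds of pairs with index j are distinct because q_j ⊆ W_j. Every default level is at least L−2 ≥ 4m+2.

Each pair of the first kind has exactly one member in S. Indeed, either s_j ∈ S and q_j ⊆ C, or s_j ∈ C and q_j = {o,o′}. No pair of the second kind is contained in S or in any W_h. These observations give three facts.

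1. No pair inside S has an index. Hence x ≥ g on the pairs inside S.
2. No pair inside T is marked, has an index, or equals e. Hence x = g on the pairs inside T.
3. The documents r and r′ are remote in x. The pair {o,o′} has level L, and each marked pair has level L−1.

By Fact 3, x(p_j) < x(q_j) for every j ≥ 2. In Phases A and B the pair p_j is an unmarked pair in V, so x(p_j) ≤ L−2 < x(q_j). In Phase C the two levels are L−1 and L.

**The output on x is T.** Let Y = A(R,x). By Lemma 2(b), for every u ∈ R∖Y the restriction of x to Y ∪ {u} drops u. The set Y contains two documents of V, and so it contains a pair of level below L. Lemma 3 then shows that r, r′ ∈ Y.

Suppose that Y ≠ T, and let j be least with s_j ∈ Y. There are two cases.

*Case 1: Y is not contained in W_j.* Then Y contains some t_i with i > j, and x(s_j,t_i) = 4j−2. The set W_j∖Y has at least two members. Choose u among them so that e is not one of the pairs joining u to Y. This is possible: if j = 1 then s₁ ∈ Y, so at most one choice is excluded, and if j > 1 then s₁ ∉ Y ∪ W_j.

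Consider a pair joining u to Y. Its index cannot be less than j, because none of s₁,…,s_{j−1} belongs to Y ∪ {u}. If its index is j, then it is {s_j,u}, and its level is 4j because u ∈ W_j. If it has a larger index or no index, then its level is at least 4j+2.

So in the restriction of x to Y ∪ {u}, the lowest level is at most 4j−2, while all pairs containing u have level at least 4j. This restriction drops u, which contradicts Lemma 4.

*Case 2: Y is contained in W_j.* Then the restriction of x to W_j drops a document other than s_j.

Suppose first that j ≥ 2. Inside W_j, the two pairs joining s_j to q_j have level 4j, and all other pairs have level at least 4j+2. Moreover x(p_j) < x(q_j), and r and r′ are remote. By Lemma 5 the restriction drops s_j, a contradiction.

Suppose now that j = 1, and write e = {s₁,y}. Inside W₁, every pair other than e has level at least 4. By Lemma 4 the restriction drops a member of e. For z ∈ W₁∖e we have x(s₁,z) = x*(s₁,z) and x(y,z) ≥ x*(y,z). Since x* drops s₁, (∗) shows that the restriction does not drop y. So it drops s₁, again a contradiction.

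Hence A(R,x) = T.

**The contradiction.** By Lemma 2(b), the restriction of g to R has output S. The table x on R has output T. The two instances have the same relevance values. By Fact 1, g ≤ x on the pairs inside S. By Fact 2, x = g on the pairs inside T. Lemma 1 gives S = T, which is false.

Therefore S contains no pair of level 0. Its at least k−4 documents in V are pairwise adjacent, so they are copies of distinct vertices that form a clique of G. □
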